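\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\algo}[2]{\begin{center}\fbox{\parbox{0.95\textwidth}{\textbf{#1}
\begin{description}#2\end{description}}}\end{center}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}

\title{Adaptive Regularization in Arbitrary Banach Spaces\\
for First- and Second-Order Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of a nonconvex functional with $\beta$-H\"older
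continuous $p$-th derivative on a Banach space. Gratton, Jerad and Toint showed
that $\calO(\epsilon^{-\frac{p+\beta}{p+\beta-1}})$ evaluations produce an
$\epsilon$-approximate first-order point, provided the space is uniformly $q$
smooth and $\beta$ is known. We remove both hypotheses, and determine exactly
when the same order of evaluations also guarantees curvature at least
$-\epsilon^{\frac{p+\beta-2}{p+\beta-1}}$. For $p=2$ and $p=3$, this is possible
in every Banach space. For $p\ge4$, it is possible if and only if the space has
an equivalent uniformly 2 smooth norm. In all other spaces, no deterministic
algorithm has a finite worst-case bound for second-order points. For
$p+\beta\ge2$, our finite bounds are optimal among deterministic algorithms in
every infinite-dimensional space.
\end{abstract}

\section{Introduction}

The evaluation complexity of nonconvex minimization is well understood in
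Euclidean spaces. Suppose that the $p$-th derivative of the objective is
$\beta$-H\"older continuous, and write $r=p+\beta$. Adaptive regularization
methods then reduce the norm of the gradient below $\epsilon_1$ in
$\calO(\epsilon_1^{-r/(r-1)})$ evaluations \cite{NP06,BGMST17,CGT20}, even if
$\beta$ is unknown \cite{GN17,CGT19}. For $p\ge2$, they also bring the curvature
above $-\epsilon_2$ at an additional cost of $\calO(\epsilon_2^{-r/(r-2)})$
\cite{CGT17,CGT20}. For $\beta=1$, no algorithm has a better dimension-free
first-order bound \cite{CDHS20}. Recent developments for unknown $\beta$ and
$p=2$ can be found in \cite{S26,ZZH26}.

Less is known for other norms, although these arise whenever one wants a bound
for a discretized problem that does not depend on the mesh. Gratton, Jerad and
Toint \cite[Theorem~4.5]{GJT21} proved the first-order bound in uniformly $q$
smooth Banach spaces, $1<q\le2$, for known $\beta$. This excludes $L^1$,
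$L^\infty$ and $C[0,1]$, and they left second-order points as an open question.
Gratton and Toint \cite{GT23} considered $\R^n$ with an arbitrary norm and
$\beta=1$. They obtained the first-order bound for all $p$, and the second-order
bound for $p=2$. These are the closest results known to us. Convex problems in
general norms are treated in \cite{CGM24}.

The difficulty pointed out in \cite{GJT21} is that a power of the norm need not
be twice differentiable, so that minimizing a regularized model gives no obvious
control of curvature. We show that this can be overcome in every space up to
degree three. From degree four on, it reflects an obstruction that affects all
deterministic algorithms.

\medskip\noindent
\textbf{Contributions.} Call a space \emph{2-smoothable} if it has an equivalent
uniformly 2 smooth norm.
\begin{itemize}
\item We give an algorithm that uses neither $\beta$ nor the H\"older constant
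and attains the bound of \cite{GJT21} in every Banach space. If $p\in\{2,3\}$,
or if $p\ge4$ and the space is 2-smoothable, it finds a second-order point in
\[
\calO\Big(\max\Big[\epsilon_1^{-\frac{r}{r-1}},\,
\epsilon_2^{-\frac{r}{r-2}}\Big]\Big)
\]
evaluations (Theorem~\ref{upper}). With $\epsilon_2=\epsilon_1^{(r-2)/(r-1)}$,
this strengthens the conclusion of \cite{GJT21} at no cost in order.
\item We prove the converse, which is the main new part of the paper. If $p\ge4$
and the space is not 2-smoothable, the deterministic worst-case complexity of
finding a second-order point is infinite, whatever the tolerances
(Theorem~\ref{infinite}). This includes the spaces $L^q$ with $1<q<2$, which
satisfy the hypothesis of \cite{GJT21}.
\item We transfer the Euclidean lower bounds to all infinite-dimensional spaces.
For $r\ge2$, this determines the deterministic complexity in each such space up
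to constant factors (Theorem~\ref{main}).
\end{itemize}

\noindent
\textbf{Outline.} Section~\ref{s-descent} describes a descent method for
regularized polynomials. Section~\ref{s-algo} characterizes 2-smoothable spaces
and states the main algorithm, whose complexity is bounded in
Section~\ref{s-upper}. The lower bounds are proved in Section~\ref{s-lower}, and
Section~\ref{s-disc} discusses their scope.

\medskip\noindent
\textbf{Notation.} $\V\neq\{0\}$ is a real Banach space with dual $\V'$. The
symbol $\|\cdot\|$ denotes its norm and the induced norms of linear and
multilinear forms, while $\|\cdot\|_2$ is the Euclidean norm. Derivatives are in
the Fr\'echet sense, and $\nabla^j\phi(x)[d]^j$ is the $j$-th derivative applied
to $j$ copies of $d$. For $\epsilon_1\in(0,\infty)$ and
$\epsilon_2\in(0,\infty]$, a point $x$ is \emph{$(\epsilon_1,\epsilon_2)$-critical}
for $\phi$ if
\[
\|\nabla\phi(x)\|\le\epsilon_1\quad\text{and}\quad
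\nabla^2\phi(x)[d]^2\ge-\epsilon_2\ \text{ whenever }\|d\|=1.
\]
The value $\epsilon_2=\infty$ stands for the first-order problem, and is the
only one allowed when $p=1$. In that case, every condition involving
$\epsilon_2$ is omitted, as is every term involving $\epsilon_2$ in a minimum or
maximum.

\section{Descent on regularized polynomials}\label{s-descent}

Let $T$ be a continuous polynomial of degree at most $p$ on $\V$, and let
$\delta>0$ be a radius. We consider the model
\begin{equation}\label{model}
m(s)\eqdef T(s)+\sigma(\delta)\,\nu(s)^2,\qquad
\sigma(\delta)\eqdef\min\Big[\frac{\epsilon_1}{24\delta},
\frac{\epsilon_2}{8\kappa}\Big],
\end{equation}
where $\nu$ and the constant $\kappa>0$ satisfy the following assumption.

\medskip\noindent
\textbf{AS.1} $\nu$ is a norm with $\|x\|\le\nu(x)\le\sqrt2\,\|x\|$ for all $x$,
and one of the following holds:
\begin{itemize}
\item[(i)] $\epsilon_2=\infty$;
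\item[(ii)] $p\in\{2,3\}$, $\nu=\|\cdot\|$ and $\kappa=3$;
\item[(iii)] $p\ge2$ and, for all $x,d\in\V$,
\begin{equation}\label{twosmooth}
\tfrac12\big(\nu(x+d)^2+\nu(x-d)^2\big)\le\nu(x)^2+\kappa\|d\|^2.
\end{equation}
\end{itemize}

Cases (i) and (ii) put no restriction on $\V$. We never differentiate $\nu$. As
in \cite{GT23}, criticality is tested on $T$ instead of $m$, and curvature is
exploited by steps of finite length. The search directions at $s$ are the unit
vectors $d$ such that
\begin{equation}\label{dir}
\nabla T(s)[d]<-\tfrac12\epsilon_1\quad\text{or}\quad
\nabla^2T(s)[d]^2<-\tfrac12\epsilon_2.
\end{equation}

\begin{lemma}\label{decrease}
Suppose that AS.1 holds. There is $c>0$ such that
$\min_{|t|\le\delta}m(s+td)\le m(s)-c$ for all $s$ and $d$ satisfying
$\|s\|<\delta$, $\|d\|=1$ and \eqref{dir}.
\end{lemma}

\begin{proof}
The coefficients of the polynomial $t\mapsto T(s+td)$ are bounded uniformly in
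such $s$ and $d$. Hence there is $B>0$ such that, for $0\le t\le\delta$,
\begin{align}
T(s+td)&\le T(s)+t\,\nabla T(s)[d]+Bt^2,\label{exp1}\\
\tfrac12\big(T(s+td)+T(s-td)\big)&\le
T(s)+\tfrac12t^2\,\nabla^2T(s)[d]^2+Bt^4.\label{exp2}
\end{align}
Odd powers cancel in \eqref{exp2}, so its last term can be dropped if $p\le3$.

Suppose that the first inequality of \eqref{dir} holds. The triangle inequality
gives $\nu(s+td)^2-\nu(s)^2\le4\delta t+2t^2\le6\delta t$. By \eqref{model} and
\eqref{exp1},
\[
m(s+td)-m(s)\le-\tfrac14\epsilon_1t+Bt^2.
\]
The choice $t=\min[\delta,\epsilon_1/(8B)]$ decreases $m$ by at least
$\epsilon_1t/8$.

Suppose now that the second inequality holds. In case (iii), \eqref{twosmooth}
and \eqref{exp2} give
\begin{equation}\label{even}
\tfrac12\big(m(s+td)+m(s-td)\big)-m(s)\le-\tfrac18\epsilon_2t^2+Bt^4.
\end{equation}
For $t=\min[\delta,\sqrt{\epsilon_2/(16B)}]$, one of the steps $\pm td$
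decreases $m$ by at least $\epsilon_2t^2/16$. In case (ii), we have
$\|s\pm\delta d\|^2\le\|s\|^2+3\delta^2$. Thus \eqref{even} holds for $t=\delta$
without its last term, and one of the steps $\pm\delta d$ decreases $m$ by at
least $\epsilon_2\delta^2/8$.
\end{proof}

The lemma leads to the following method.

\algo{Algorithm 2.1: Descent on a regularized polynomial}{
\item[Step 0: Initialization.] Set $s=0$.
\item[Step 1: Termination.] If $\|s\|\ge\delta$, or if $s$ is
$(\epsilon_1/2,\epsilon_2/2)$-critical for $T$, return $s$.
\item[Step 2: Search direction.] Select a unit vector $d$ satisfying \eqref{dir}.
\item[Step 3: Update.] Let $t$ minimize $m(s+td)$ over $[-\delta,\delta]$.
Replace $s$ by $s+td$ and go to Step~1.}

\begin{theorem}\label{step}
Suppose that AS.1 holds. Algorithm~2.1 returns, after finitely many iterations,
a vector $s$ with $\|s\|<2\delta$. Either $s$ is
$(\epsilon_1/2,\epsilon_2/2)$-critical for $T$, or
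\begin{equation}\label{Tdecr}
T(s)\le T(0)-\sigma(\delta)\delta^2.
\end{equation}
\end{theorem}

\begin{proof}
A direction exists in Step~2 because $s$ is not critical. All iterates have norm
less than $2\delta$, and $m$ is bounded below on that ball. Termination
therefore follows from Lemma~\ref{decrease}. If the final vector is not
critical, then $\nu(s)\ge\|s\|\ge\delta$, and $m(s)\le m(0)$ gives \eqref{Tdecr}.
\end{proof}

\section{An adaptive regularization algorithm in arbitrary Banach spaces}
\label{s-algo}

We turn to the minimization of $f:\V\to\R$ from a starting point $x_0$, under
the following assumptions.

\medskip\noindent
\textbf{AS.2} $f$ is of class $C^p$, where $p\ge1$.

\noindent
\textbf{AS.3} $f(x_0)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.

\noindent
\textbf{AS.4} For some $L>0$ and $\beta\in(0,1]$,
$\|\nabla^pf(x)-\nabla^pf(y)\|\le L\|x-y\|^\beta$ for all $x,y\in\V$.

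\medskip\noindent
These are the assumptions made on $f$ in \cite{GJT21}. We keep the notation
$r=p+\beta$ and set
\[
T_{f,p}(x,s)\eqdef f(x)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[s]^j.
\]

\subsection{Smoothable Banach spaces}

We first identify the spaces in which AS.1(iii) can be met. A norm $\nu$ is
uniformly $q$ smooth if there is $c>0$ such that, for all $t>0$,
\[
\rho_\nu(t)\eqdef\sup_{\nu(x)=1,\ \nu(d)=t}
\frac{\nu(x+d)+\nu(x-d)}2-1\le c\,t^q.
\]
By a \emph{dyadic martingale} we mean a finite sequence
$X_k=\sum_{j=1}^k\xi_jd_j$, $0\le k\le n$, where the $\xi_j$ are independent
uniform signs and $d_j\in\V$ is a function of $\xi_1,\dots,\xi_{j-1}$. We write
$S=(\sum_j\|d_j\|^2)^{1/2}$ and $X^*=\max_k\|X_k\|$.

The equivalence of (a), (b) and (c) below is Pisier's renorming theorem
\cite{P75}. Condition (d) is the form needed in Section~\ref{s-lower}, and we
handle it by the good-$\lambda$ method of \cite{B73}.

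\begin{lemma}\label{pisier}
The following statements are equivalent.
\begin{itemize}
\item[(a)] $\V$ is 2-smoothable.
\item[(b)] There is $C>0$ such that $\E\|X_n\|^2\le C\,\E S^2$ for every dyadic
martingale.
\item[(c)] Some norm $\nu$ with $\|\cdot\|\le\nu\le\sqrt2\,\|\cdot\|$ satisfies
\eqref{twosmooth} for some $\kappa>0$.
\item[(d)] There is $c>0$ such that $\E S^2\ge c$ for every dyadic martingale
that satisfies $\|X_n\|\ge1$ for all choices of signs.
\end{itemize}
\end{lemma}

\begin{proof}
(a)$\Rightarrow$(b). Let $\nu$ be an equivalent norm with $\rho_\nu(t)\le ct^2$.
We always have $\rho_\nu(t)\le t$. If $\nu(x)=1$, $\nu(d)=t$ and
$a_\pm=\nu(x\pm d)$, then
\[
\frac{a_+^2+a_-^2}2=\Big(\frac{a_++a_-}2\Big)^2+\Big(\frac{a_+-a_-}2\Big)^2
\le(1+\rho_\nu(t))^2+t^2\le1+(2c+2)t^2.
\]
By homogeneity, $\E\nu(X_k)^2\le\E\nu(X_{k-1})^2+(2c+2)\E\nu(d_k)^2$. Summing
over $k$ gives (b).

(b)$\Rightarrow$(c). Let $w(x)=\sup\E[\|x+X_n\|^2-2CS^2]$, the supremum being
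over all dyadic martingales. Then $\|x\|^2\le w(x)\le2\|x\|^2$. The function $w$
is convex, even and homogeneous of degree two, so $\nu=\sqrt w$ is a norm.
Restricting the supremum to martingales with $d_1=d$ gives
$w(x)\ge\frac12(w(x+d)+w(x-d))-2C\|d\|^2$, which is \eqref{twosmooth}.

(c)$\Rightarrow$(a) holds because
$\rho_\nu(t)\le\sqrt{1+\kappa t^2}-1\le\kappa t^2/2$, and (b)$\Rightarrow$(d) is
immediate.

(d)$\Rightarrow$(b). Let $u(x)$ be the infimum of $\E S^2$ over the dyadic
martingales with $\|x+X_n\|\ge1$ for all signs. Then $u(x)=0$ if $\|x\|\ge1$.
Otherwise, one step of length two shows that $u(x)\le4$. Hence
$\mu=\sup u\in[c,4]$. Concatenating martingales shows that
$u(x)\le\E S^2+\E u(x+X_n)$ for every dyadic martingale. We apply this with
$\|x\|<1$ to the martingale stopped when its norm first reaches $2$, and obtain
\[
u(x)\le\E S^2+\mu\big(1-\Prob(X^*\ge2)\big).
\]
Taking the supremum over $x$ and rescaling yields
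\begin{equation}\label{weak}
\Prob(X^*\ge t)\le\frac{4\,\E S^2}{\mu t^2}\qquad(t>0).
\end{equation}
Fix $t>0$ and put $\alpha=\sqrt{\mu/128}<\frac12$. Let $Y$ be the dyadic
martingale that keeps $d_j$ if $\max_{i<j}\|X_i\|>t$ and
$\sum_{i\le j}\|d_i\|^2\le\alpha^2t^2$, and replaces it by zero otherwise. The
sum of the squared norms of its increments is at most $\alpha^2t^2$, and is zero
unless $X^*>t$. If $X^*>2t$ and $S\le\alpha t$, the first $X_i$ of norm larger
than $t$ has norm at most $3t/2$, so that $Y^*\ge t/2$. Applying \eqref{weak} to
$Y$ gives
\[
\Prob(X^*>2t)\le\Prob(S>\alpha t)+\tfrac18\Prob(X^*>t).
\]
Integration against $2t\,dt$ shows that $\E(X^*)^2\le8\alpha^{-2}\E S^2$.
\end{proof}

Hilbert spaces satisfy (c) with their own norm and $\kappa=1$. So do $L^q$ and
its subspaces for $2\le q<\infty$, with $\kappa=q-1$ \cite{BCL94}. For
$1\le q<2$, disjointly supported unit increments violate (b) in $\ell^q$ and
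$L^q(0,1)$. Condition (b) also fails in $c_0$, $L^\infty(0,1)$ and $C[0,1]$,
which contain $\ell^1_n$ isometrically for every $n$.

\subsection{The \textsf{UAR$p$-BS} algorithm}

The algorithm adapts a radius $\delta_k$, and with it the regularization
parameter $\sigma(\delta_k)$. It accepts a step if $f$ decreases by at least
$\omega(\delta_k)$, where
\[
\omega(\delta)\eqdef\tfrac12\sigma(\delta)\delta^2
=\min\Big[\frac{\epsilon_1\delta}{48},\frac{\epsilon_2\delta^2}{16\kappa}\Big].
\]
Prescribing the decrease, and testing for termination at every trial point, are
devices from the universal methods of \cite{GN17,CGT19}.

\algo{Algorithm 3.1: Universal $p$-th order regularization in a Banach space
(\textsf{UAR$p$-BS})}{
\item[Step 0: Initialization.] The data are $x_0$, $\delta_0>0$, $\epsilon_1$,
$\epsilon_2$, and $\nu$, $\kappa$ as in AS.1. Evaluate $f$ and its derivatives
at $x_0$, and set $k=0$.
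\item[Step 1: Step calculation.] Compute $s_k$ by Algorithm~2.1 with
$T=T_{f,p}(x_k,\cdot)$ and $\delta=\delta_k$.
\item[Step 2: Termination.] Evaluate $f$ and its derivatives at $x_k+s_k$.
Return this point if it is $(\epsilon_1,\epsilon_2)$-critical for $f$.
\item[Step 3: Acceptance and update.] If $f(x_k+s_k)\le f(x_k)-\omega(\delta_k)$,
call the iteration \emph{successful}, and set $x_{k+1}=x_k+s_k$ and
$\delta_{k+1}=2\delta_k$. Otherwise set $x_{k+1}=x_k$ and
$\delta_{k+1}=\delta_k/2$. Replace $k$ by $k+1$ and go to Step~1.}

Step~1 is well defined by Theorem~\ref{step}, and requires no evaluation of $f$.
The algorithm does not use $\beta$, $L$ or $\Delta$.

\section{Evaluation complexity for the \textsf{UAR$p$-BS} algorithm}\label{s-upper}

We begin with the usual Taylor estimates.

\begin{lemma}\label{taylor}
Suppose that AS.2 and AS.4 hold. Then, for $0\le j\le p$ and all $x,s\in\V$,
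\[
\|\nabla^jf(x+s)-\nabla_s^jT_{f,p}(x,s)\|\le L\|s\|^{r-j}.
\]
\end{lemma}

\begin{proof}
The function $s\mapsto f(x+s)-T_{f,p}(x,s)$ vanishes at the origin together with
its first $p$ derivatives. Its $p$-th derivative has norm at most
$L\|s\|^\beta$. Integrate $p-j$ times along the segment $[0,s]$.
\end{proof}

Next we show that iterations with a small radius cannot fail. Define
\[
\delta_*\eqdef\frac12\min\Big[\Big(\frac{\epsilon_1}{96L}\Big)^{\frac1{r-1}},
\Big(\frac{\epsilon_2}{64\kappa L}\Big)^{\frac1{r-2}}\Big].
\]

\begin{lemma}\label{success}
Suppose that AS.1, AS.2 and AS.4 hold. Then $L(2\delta)^r\le\omega(\delta)$ for
$0<\delta\le\delta_*$. If $\delta_k\le\delta_*$, iteration $k$ either terminates
or is successful.
\end{lemma}

\begin{proof}
For $\delta\le\delta_*$, we have $L(2\delta)^{r-1}\le\epsilon_1/96$ and
$L(2\delta)^{r-2}\le\epsilon_2/(64\kappa)$, which gives the first claim. Note
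also that $\kappa\ge1$ in AS.1(ii) and (iii), in the latter case by taking $x=0$
in \eqref{twosmooth}.

We now apply Theorem~\ref{step}, and Lemma~\ref{taylor} with
$\|s_k\|<2\delta_k$. If $s_k$ is $(\epsilon_1/2,\epsilon_2/2)$-critical for the
Taylor polynomial, then $x_k+s_k$ is $(\epsilon_1,\epsilon_2)$-critical for $f$.
Otherwise, \eqref{Tdecr} gives
\[
f(x_k+s_k)\le f(x_k)-2\omega(\delta_k)+L(2\delta_k)^r
\le f(x_k)-\omega(\delta_k).\qedhere
\]
\end{proof}

Both our upper and lower bounds are expressed through
\[
\K(\epsilon_1,\epsilon_2)\eqdef\Delta\max\Big[
L^{\frac1{r-1}}\epsilon_1^{-\frac r{r-1}},\
L^{\frac2{r-2}}\epsilon_2^{-\frac r{r-2}}\Big].
\]

\begin{theorem}\label{upper}
Suppose that AS.1--AS.4 hold. The \textsf{UAR$p$-BS} algorithm returns an
$(\epsilon_1,\epsilon_2)$-critical point after at most
\[
8\,\K\Big(\frac{\epsilon_1}{96},\frac{\epsilon_2}{64\kappa}\Big)
+\Big|\log_2\frac{\delta_0}{\delta_*}\Big|+3
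\]
evaluations of $f$ and its first $p$ derivatives. Assumption AS.1 can be met in
every Banach space if $\epsilon_2=\infty$ or $p\in\{2,3\}$, and for every $p$ if
$\V$ is 2-smoothable.
\end{theorem}

\begin{proof}
The last sentence follows from Lemma~\ref{pisier}. Suppose that iterations
$0,\dots,K-1$ do not terminate. Let $k_0\ge0$ be the least integer with
$2^{k_0}\delta_0>\delta_*/2$. If $k_0>0$, then $2^{k_0}\delta_0\le\delta_*$. In
all cases, therefore,
\begin{equation}\label{k0}
k_0+\max\big[0,\log_2(2^{k_0}\delta_0/\delta_*)\big]
\le|\log_2(\delta_0/\delta_*)|.
\end{equation}
Assume that $K>k_0$. By Lemma~\ref{success}, $\delta_{k_0}=2^{k_0}\delta_0$, and
$\delta_k>\delta_*/2$ for $k_0\le k\le K$. Let $n_s$ and $n_u$ count the
successful and unsuccessful iterations among $k_0,\dots,K-1$. Each successful
one decreases $f$ by at least
$\omega(\delta_*/2)\ge\omega(\delta_*)/4\ge L(2\delta_*)^r/4$. Hence
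\[
n_s\le\frac{4\Delta}{L(2\delta_*)^r}
=4\,\K\Big(\frac{\epsilon_1}{96},\frac{\epsilon_2}{64\kappa}\Big).
\]
Since $\delta_*/2<\delta_K=2^{n_s-n_u}\delta_{k_0}$, we also have
$n_u\le n_s+1+\log_2(\delta_{k_0}/\delta_*)$. With \eqref{k0} and
$K=k_0+n_s+n_u$, this gives
\[
K\le8\,\K\Big(\frac{\epsilon_1}{96},\frac{\epsilon_2}{64\kappa}\Big)
+|\log_2(\delta_0/\delta_*)|+1.
\]
By \eqref{k0}, this also holds if $K\le k_0$. It remains to add one evaluation
at $x_0$ and one at the final iteration.
\end{proof}

For $\epsilon_2=\infty$, this gives the order of \cite[Theorem~4.5]{GJT21} with
no hypothesis on the space and no knowledge of $\beta$.

\section{Lower bounds on the evaluation complexity}\label{s-lower}

Fix $p$, $\beta$, $L$ and $\Delta$, and take $x_0=0$. A \emph{deterministic
algorithm} evaluates $f$ and its first $p$ derivatives at points
$x_1,x_2,\dots$, each of which is an arbitrary function of the previous answers.
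It may depend on $\V$ and on all the parameters. Let
$\N_\V(\epsilon_1,\epsilon_2)$ be the least $N$ for which some deterministic
algorithm has an $(\epsilon_1,\epsilon_2)$-critical point among $x_1,\dots,x_N$
for every $f$ satisfying AS.2--AS.4. We set $\N_\V=\infty$ if there is no such
$N$. Allowing the algorithm to return a point it has not evaluated changes this
number by at most one.

Our proofs use resisting oracles \cite{NY83}: we answer the queries first, and
then exhibit a function consistent with the answers. These functions are
$C^\infty$, and the proofs remain valid if each evaluation returns the
derivatives of all orders. We fix a nondecreasing $C^\infty$ function $\theta$
equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, and put
$\gamma(t)=2+\arctan t$. Thus $\gamma>0$, $\gamma'>0$, and $\gamma'>\frac12$ on
$(-1,1)$.

\subsection{Optimality of the upper bound}

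The next lemma uses the chain construction of \cite{CDHS20} and a variant for
curvature in the spirit of \cite{ACDFSS20}. We carry them to $\V$ by Dvoretzky's
theorem \cite{D61}: for every infinite-dimensional Banach space $\mathcal X$ and
every $n$, there is a linear map $J:\R^n\to\mathcal X$ with
$\frac12\|u\|_2\le\|Ju\|\le\|u\|_2$ for all $u$.

\begin{lemma}\label{chain}
Suppose that $\V$ is infinite-dimensional and $r\ge2$. Then
$\N_\V(\epsilon_1,\epsilon_2)\ge c\,\K(\epsilon_1,\epsilon_2)$, where $c>0$
depends only on $p$ and $\beta$.
\end{lemma}

\begin{proof}
Let $\vartheta$ be a $C^\infty$ function that is zero on $[-\frac12,\frac12]$,
convex on $[-1,1]$, at least $1$ outside $(-1,1)$ and constant outside $[-2,2]$.
Let $\chi\ge0$ be $C^\infty$, compactly supported and equal to $t^2$ on
$[-1,1]$. Set
\[
\varphi_1(a,b)=\theta(-a)\gamma(-b)-\theta(a)\gamma(b),\qquad
\varphi_2(a,b)=-\vartheta(a)\chi(b).
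\]
For $l\in\{1,2\}$ and $z\in\R^N$, let
$g_l(z)=\sum_{i=1}^N\varphi_l(z_{i-1},z_i)$, where $z_0=1$.

Each $\varphi_l$ is bounded and has bounded derivatives, and each coordinate
occurs in at most two terms. By the Cauchy--Schwarz inequality, the derivatives
of $g_l$ of any fixed order at least two are bounded independently of $N$. Since
$p\ge2$ or $p=\beta=1$, there is $C$ depending only on $p$ such that
\[
\|\nabla^pg_l(z)-\nabla^pg_l(z')\|\le C\|z-z'\|_2^\beta,\qquad
\sup g_l-\inf g_l\le CN.
\]
Suppose that $z_N=0$, and let $j\ge1$ be the first index with $|z_j|<1$. Then
$|z_{j-1}|\ge1$. Moreover $\partial_a\varphi_1\le0$ everywhere, and
$\partial_a^2\varphi_2\le0$ for $|a|<1$. Therefore
\begin{equation}\label{chainbad}
\partial_jg_1(z)\le-\tfrac12,\qquad\partial_j^2g_2(z)\le-2.
\end{equation}

Apply Dvoretzky's theorem to $\V'$ with $n=2N$, and define $\Pi:\V\to\R^{2N}$ by
$u^T\Pi x=(Ju)(x)$. Then $\|\Pi x\|_2\le\|x\|$. The image of the unit ball is
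convex and has support function $\|Ju\|$, so it contains the open Euclidean ball
of radius $\frac12$. Every Euclidean unit vector is thus of the form $\Pi d$
with $\|d\|\le3$.

For $\rho>0$ and orthonormal $u_1,\dots,u_N\in\R^{2N}$, the function
\[
f(x)=\frac{L\rho^r}C\,
g_l\Big(\frac{u_1^T\Pi x}\rho,\dots,\frac{u_N^T\Pi x}\rho\Big)
\]
satisfies AS.2--AS.4 if $NL\rho^r\le\Delta$. When the algorithm queries $x_k$,
we choose $u_k$ orthogonal to $u_1,\dots,u_{k-1}$ and to
$\Pi x_1,\dots,\Pi x_k$. Because $\varphi_l(a,b)=0$ for $|a|\le\frac12$, the
function $f$ near $x_k$ depends only on $u_1,\dots,u_k$. The answer is thus
independent of the later choices.

All $N$ queries have $z_N=0$. Use \eqref{chainbad} and a direction $d$ with
$\Pi d=u_j$ and $\|d\|\le3$. For $l=1$, the gradient has norm at least
$L\rho^{r-1}/(6C)$. For $l=2$, the curvature along $d/\|d\|$ is at most
$-2L\rho^{r-2}/(9C)$. No query is critical if we take, respectively,
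$\rho=(7C\epsilon_1/L)^{1/(r-1)}$ or $\rho=(5C\epsilon_2/L)^{1/(r-2)}$. Choosing
$N=\lfloor\Delta/(L\rho^r)\rfloor$ gives $\N_\V\ge N+1>\Delta/(L\rho^r)$, which
is also true if $N=0$.
\end{proof}

\subsection{Quartic polynomials without nearby second-order points}

The obstruction is easy to see in $\ell^q$ with $1\le q<2$. Given $A,R>0$, put
$a=3Rn^{-1/q}$ and
\[
P(x)=\frac A{a^2}\sum_{i=1}^n(x_i^2-a^2)^2.
\]
If $\|x\|\le R$, then $|x_i|\le a/3$ for some $i\le n$, and the curvature along
that coordinate is below $-A$. Yet $P\ge0$, and $P(0)=9AR^2n^{1-2/q}$ tends to
zero as $n$ grows. Negative curvature throughout a large ball thus yields almost
no decrease.

We now construct such a polynomial in every space that is not 2-smoothable. We
encode a martingale in a quadratic program on a simplex, whose second-order
points can only be the leaves of the martingale's tree. Encoding a graph by a
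quadratic form on a simplex goes back to \cite{MS65}, and squaring the variables
to obtain a quartic is used in \cite{MK87}.

\begin{lemma}\label{quartic}
Suppose that $\V$ is not 2-smoothable, and let $A,R,\Delta>0$. There are a
continuous polynomial $P\ge0$ of degree four with $P(0)\le\Delta$, a
finite-dimensional subspace $\W$, and a unit vector $e\in\W$ with
$P(x+te)=P(x)$ for all $x$ and $t$, such that no $x\in\V$ with $\|x\|\le R$
satisfies
\begin{equation}\label{Wcrit}
|\nabla P(x)[d]|\le A\|d\|\quad\text{and}\quad
\nabla^2P(x)[d]^2\ge-A\|d\|^2\qquad\text{for all }d\in\W.
\end{equation}
\end{lemma}

\begin{proof}
\emph{The tree.} Condition (d) of Lemma~\ref{pisier} fails. After rescaling,
there is a dyadic martingale with $\|X_n\|\ge4R$ for all signs and
$\E S^2\le\Delta/(4A)$. Let $\mathcal T$ be the set of sign sequences of length
at most $n$. Its root is the empty sequence $o$, its leaves are the sequences of
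length $n$, and every node $v$ that is not a leaf has two children $v\pm$. Let
$y_v$ be the value of the martingale at $v$. Thus $y_o=0$ and
$y_{v\pm}=y_v\pm d_v$, where $d_v$ is the increment that follows $v$.

Put $\eta=\Delta/(4n)$ and
\[
c_{vv}=0,\qquad c_{vw}=A\|y_v-y_w\|^2+\eta\quad(v\ne w).
\]
Define $u_v=0$ at the leaves and, at the other nodes,
\begin{equation}\label{urec}
u_v=\tfrac12(u_{v+}+u_{v-})+2c_v,\qquad
c_v\eqdef A\|d_v\|^2+\eta=c_{v,v\pm}.
\end{equation}
Then $u_v\ge0$ for all $v$, and $u_o=2(A\,\E S^2+n\eta)\le\Delta$.

\smallskip
\emph{Coordinates.} For each leaf $v$, choose $\ell_v\in\V'$ of norm one with
$\ell_v(y_v)=\|y_v\|$. Let $\Lambda x$ be the vector with components
$\ell_v(x)$, and let $Y$ be the span of all the $y_v$. Finite-dimensional spaces
are 2-smoothable, so $\V$ and $\ker\Lambda$ are infinite-dimensional. We may
therefore choose unit vectors $e$ and $e_v$, $v\in\mathcal T$, in $\ker\Lambda$
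that are linearly independent modulo $Y$.

By the Hahn--Banach theorem, there is a continuous linear map
$Z:\V\to\R^{\mathcal T}$ that vanishes on $Y$ and at $e$, and maps $e_v$ to the
coordinate vector $\one_v$. The vector $x-\sum_v(Zx)_ve_v$ lies in $\ker Z$ and
has the same image as $x$ under $\Lambda$. Hence there is a finite-dimensional
space $F$ with $Y\subseteq F\subseteq\ker Z$ and $\Lambda(F)=\Lambda(\V)$. Fix
$\Gamma$ such that every $a\in\Lambda(\V)$ equals $\Lambda h$ for some $h\in F$
with $\|h\|\le\Gamma\|a\|_2$. Let $\W$ be spanned by $F$, $e$ and the $e_v$, and
set
\[
B=\max_{v\in\mathcal T}\big(u_v+A\|y_v\|\big)>0,\qquad
M=\max\big[2B,\,2A\Gamma/R\big].
\]

\smallskip
\emph{The polynomial.} For $\tau>0$, consider the following functions of $x$:
\[
z=\one_o+\tau^{-1}Zx,\qquad b_v=z_v^2,\qquad
a=\Lambda\Big(x-\sum_vb_vy_v\Big),
\]
\[
P_\tau(x)=\sum_vu_vb_v+\frac12\sum_{v,w}c_{vw}b_vb_w
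+\frac M2\Big(\sum_vb_v-1\Big)^2+\frac M2\|a\|_2^2.
\]
Then $P_\tau$ is a nonnegative quartic polynomial, it is constant along $e$, and
$P_\tau(0)=u_o\le\Delta$. We shall prove that $P=P_\tau$ has the remaining
property for small $\tau$.

Let $d=h+\tau\sum_v\zeta_ve_v\in\W$, with $h\in F$ and
$\zeta\in\R^{\mathcal T}$. Replacing $x$ by $x+td$ replaces $z$ by $z+t\zeta$
and $\Lambda x$ by $\Lambda x+t\Lambda h$. With $\dot b_v=2z_v\zeta_v$ and
\begin{equation}\label{G}
G_v\eqdef u_v+\sum_wc_{vw}b_w+M\Big(\sum_wb_w-1\Big)-Ma^T\Lambda y_v,
\end{equation}
differentiation gives
\begin{align}
\nabla P_\tau(x)[d]&=Ma^T\Lambda h+\sum_vG_v\dot b_v,\label{P1}\\
\nabla^2P_\tau(x)[d]^2&=2\sum_vG_v\zeta_v^2+\sum_{v,w}c_{vw}\dot b_v\dot b_w
+M\Big(\sum_v\dot b_v\Big)^2
+M\Big\|\Lambda\Big(h-\sum_v\dot b_vy_v\Big)\Big\|_2^2.\label{P2}
\end{align}

\smallskip
\emph{Passage to the limit.} Suppose that, for a sequence $\tau\to0$, there are
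points $x_\tau$ with $\|x_\tau\|\le R$ that satisfy \eqref{Wcrit} for $P_\tau$.
Taking $\zeta=0$ in \eqref{P1} gives $M|a^T\Lambda h|\le A\|h\|$ for all
$h\in F$. We apply this to a vector $h$ with $\Lambda h=a$ and
$\|h\|\le\Gamma\|a\|_2$, and then to $h=y_v$. This yields
\begin{equation}\label{bounds}
\|a\|_2\le A\Gamma/M\le R/2,\qquad|u_v-Ma^T\Lambda y_v|\le B.
\end{equation}
Taking $h=0$ and $\zeta=\one_v$ gives
\begin{equation}\label{compl}
2|z_vG_v|\le A\tau.
\end{equation}
If $\|z\|_2^2\ge2$, then \eqref{G} and \eqref{bounds} give $G_v\ge M-B\ge B$ for
all $v$, which contradicts \eqref{compl} for small $\tau$. Hence $z$ is bounded
along the sequence, and so is $\Lambda x_\tau$.

Pass to a subsequence along which both converge. The quantities $a$, $b$ and $G$
are continuous functions of $(z,\Lambda x)$ that do not otherwise depend on
$\tau$. From now on, $z$, $a$, $b$ and $G$ denote the limits. They satisfy
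\eqref{bounds}, and $z_vG_v=0$ for all $v$. Given $\zeta$, define $\dot b$ from
the limit $z$, and use the fixed vector $h=\sum_v\dot b_vy_v$ in \eqref{P2}. Its
last term tends to zero and $\|d\|\to\|h\|$, so \eqref{Wcrit} gives
\begin{equation}\label{limit}
2\sum_vG_v\zeta_v^2+\sum_{v,w}c_{vw}\dot b_v\dot b_w
+M\Big(\sum_v\dot b_v\Big)^2\ge-A\Big\|\sum_v\dot b_vy_v\Big\|^2.
\end{equation}
If $z_v=0$, the choice $\zeta=\one_v$ has $\dot b=0$ and shows that $G_v\ge0$.
Thus
\begin{equation}\label{kkt}
G_v\ge0\ \text{ for all }v,\qquad G_v=0\ \text{ if }z_v\ne0.
\end{equation}

\smallskip
\emph{The contradiction.} If $z=0$, then $G_v\le B-M<0$, contrary to
\eqref{kkt}. If $z_v$ and $z_w$ are both nonzero for some $v\ne w$, choose
$\zeta$ supported on $\{v,w\}$ with $\dot b=\one_v-\one_w$. Then \eqref{limit}
reads $-2c_{vw}\ge-A\|y_v-y_w\|^2$, which is false. Hence $b=t\one_v$ for a
single node $v$ and some $t>0$. The equation $G_v=0$ and \eqref{bounds} give
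$|t-1|\le B/M\le\frac12$.

If $v$ is not a leaf, then \eqref{urec}, \eqref{G}, \eqref{kkt} and
$y_v=\frac12(y_{v+}+y_{v-})$ give
\[
0\le\tfrac12(G_{v+}+G_{v-})-G_v=(t-2)c_v<0.
\]
So $v$ is a leaf. But then
$\lim\ell_v(x_\tau)=t\|y_v\|+a_v\ge2R-R/2>R$, which contradicts
$\|x_\tau\|\le R$.
\end{proof}

\subsection{The complexity in spaces that are not 2-smoothable}

For $p\ge4$, a quartic polynomial contributes nothing to the constant in AS.4.
Lemma~\ref{quartic} therefore takes care of all queries near the origin. At
distant queries, we add a slowly varying function with a slope larger than
$\epsilon_1$. The space may have no smooth bump function, so we build the
cut-off functions from finitely many linear functionals.

\begin{theorem}\label{infinite}
Suppose that $p\ge4$, that $\epsilon_2<\infty$ and that $\V$ is not
2-smoothable. For every $N$, there is a finite-dimensional subspace $\W$ such
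that $\N_\U(\epsilon_1,\epsilon_2)>N$ for every closed subspace $\U$ with
$\W\subseteq\U\subseteq\V$. In particular,
$\N_\V(\epsilon_1,\epsilon_2)=\infty$.
\end{theorem}

\begin{proof}
Let $R>0$ be a number, fixed below in terms of $N$, $p$, $\beta$, $L$ and
$\epsilon_1$ only. Take $P$, $\W$ and $e$ from Lemma~\ref{quartic} with
$A=\max[\epsilon_1,\epsilon_2]$. Choose $e^*\in\V'$ with $\|e^*\|=e^*(e)=1$, and
consider a deterministic algorithm on $\U$.

We group $x_0=0$ and the queries $x_1,\dots,x_N$ into clusters as they arrive.
The point $x_0$ is the centre of the first cluster. If $x_k$ is within distance
$2^{-k}R$ of an earlier point, it joins the cluster of that point. Otherwise, it
is the centre of a new cluster. By induction and the triangle inequality,
distinct clusters are more than $2^{-k}R$ apart once $x_k$ has been placed. Every
point is at distance less than $\sum_{k\ge1}2^{-k}R=R$ from its centre.

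In the first cluster, we answer with the value and derivatives of $P$. These
queries are not critical, by Lemma~\ref{quartic}. In any other cluster $I$, with
centre $\bar x_I$, we answer with those of $P+h_I$, where
\[
h_I(x)=2\epsilon_1R\,\gamma\big(e^*(x-\bar x_I)/R\big)>0.
\]
At such a query, the derivative along $e$ is
$2\epsilon_1\gamma'(e^*(x_k-\bar x_I)/R)>\epsilon_1$. These queries are not
critical either.

It remains to find one admissible $f$ that gives all these answers. For $x_i$
and $x_j$ in different clusters, choose $\ell_{ij}\in\V'$ with
$\ell_{ij}(x_i-x_j)=2$ and $\|\ell_{ij}\|\le2^{N+1}/R$. For each cluster $I$
other than the first, viewed as a subset of $\{0,\dots,N\}$, let
\[
\psi_I(x)=1-\prod_{i\in I}\Big(1-\prod_{j\notin I}
\theta\big(\ell_{ij}(x-x_j)\big)\Big).
\]
This function has values in $[0,1]$. It equals $1$ near each $x_i$ with
$i\in I$, and $0$ near each $x_j$ with $j\notin I$. Put $H=\sum_I\psi_Ih_I$, and
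let $f$ be the restriction of $P+H$ to $\U$. Near each query, $f$ coincides with
the function used to answer it. Moreover $f\ge0$ and $f(0)=P(0)\le\Delta$, so
AS.2 and AS.3 hold.

The functions $\theta$ and $\gamma$ are bounded and have bounded derivatives.
The product and chain rules therefore give
$\|\nabla^jH\|\le C\epsilon_1R^{1-j}$ for $j\in\{p,p+1\}$, where $C$ depends
only on $N$ and $p$. Since $p\ge4$, $\nabla^pP$ is constant, and so
\[
\|\nabla^pf(x)-\nabla^pf(y)\|
\le2C\epsilon_1R^{1-p}\min\Big[1,\frac{\|x-y\|}R\Big]
\le2C\epsilon_1R^{1-r}\|x-y\|^\beta.
\]
The choice $R=(2C\epsilon_1/L)^{1/(r-1)}$ gives AS.4.
\end{proof}

We can now state the complete classification.

\begin{theorem}\label{main}
Let $\V$ be an infinite-dimensional Banach space, and suppose that
$p+\beta\ge2$. If $\epsilon_2=\infty$, or $p\in\{2,3\}$, or $\V$ is
2-smoothable, then
\[
c\,\big(1+\K(\epsilon_1,\epsilon_2)\big)\le\N_\V(\epsilon_1,\epsilon_2)
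\le C\,\big(1+\K(\epsilon_1,\epsilon_2)\big).
\]
The positive constants $c$ and $C$ depend only on $p$ and $\beta$, except that
$C$ also depends on $\kappa$ in the third case. In all other cases,
$\N_\V(\epsilon_1,\epsilon_2)=\infty$.
\end{theorem}

\begin{proof}
The upper bound is Theorem~\ref{upper} with $\delta_0=\delta_*$. The lower bound
follows from Lemma~\ref{chain} and $\N_\V\ge1$. The last statement is
Theorem~\ref{infinite}.
\end{proof}

This also settles mesh independence. Let $\U_1\subseteq\U_2\subseteq\cdots$ be
finite-dimensional subspaces whose union is dense in $\V$. Assumption AS.1
passes to subspaces with the same constants, so in the first three cases
$\N_{\U_n}$ is bounded independently of $n$. In the remaining case, the union is
not 2-smoothable, since condition (c) of Lemma~\ref{pisier} would extend to $\V$
by continuity. The proofs of Lemmas~\ref{pisier} and~\ref{quartic} and of
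Theorem~\ref{infinite} do not use completeness, so they apply to this union.
Each subspace $\W$ they provide lies in some $\U_n$. Hence
$\N_{\U_n}(\epsilon_1,\epsilon_2)\to\infty$ along every such discretization.

\section{Discussion}\label{s-disc}

The first-order bound of \cite{GJT21} needs no geometric hypothesis, and neither
does its second-order strengthening for $p\le3$. For $p\ge4$, that strengthening
holds exactly in the 2-smoothable spaces. Smooth norms have long been used to
obtain second-order variational principles \cite{BP87}. Our results show that,
for quantitative statements, a 2 smooth norm is already needed for quartic
polynomials: by Theorem~\ref{step}, the conclusion of Lemma~\ref{quartic} fails
in every 2-smoothable space once $\Delta$ is small relative to $A$ and $R$.

Theorem~\ref{infinite} concerns bounds that are uniform under AS.2--AS.4, which
do not control the size of the fourth derivative. If the third derivative is
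also H\"older continuous, Theorem~\ref{upper} applies with $p=3$ in any space.
We have only counted evaluations, and finding a direction of negative curvature
in a general norm may be computationally hard. Finally, our lower bounds do not
cover the case $p=1$, $\beta<1$, and we do not know whether
Theorem~\ref{infinite} extends to randomized algorithms.

\end{document}
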